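# Fast Conic Programming using Sequential Block Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel learning leads to second-order cone programs whose cones are as large as the data set. Classical interior point methods solve a program with $J$ constraint blocks using about $\sqrt J$ matrix factorizations per bit of accuracy. We show that one factorization and $\tilde O(J)$ single-block proximal updates per bit suffice whenever the blocks have self-concordant barriers with bounded parameter. The blocks may have any dimension and need not be symmetric cones. We assume a bounded feasible set, a strictly feasible starting point and exact real arithmetic.

We obtain running times for second-order cones of any dimension and for sets of bounded dimension with computable barriers, such as exponential and power cones. With $n$ variables, $m$ second-order cones given by kernel matrices, and other blocks of total dimension $O(n)$, the algorithm is deterministic and takes $\tilde O(mn^2+n^\omega)$ operations per bit. This is the cost of reading the kernels and inverting one matrix. With an explicit $N\times n$ constraint matrix, a randomized version takes $\tilde O(Nn^{\omega-1})$ operations per bit, whatever the number and sizes of the cones.

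## 1 Introduction

Bach et al. (2004) cast kernel learning as a second-order cone program (SOCP), the support kernel machine (SKM). They contrasted two ways of solving it. Interior point methods reach high accuracy regardless of conditioning, but they repeatedly assemble and factorize a dense matrix. Decomposition methods such as sequential minimal optimization (SMO) take cheap local steps, but the number of steps depends on the conditioning. We ask whether one method can have both advantages, so that a conic program costs little more than reading its data and solving a linear system.

Classical path following takes $O(\sqrt J)$ Newton steps per bit for $J$ blocks (Nesterov and Nemirovskii, 1994). For linear programs, Cohen et al. (2019) used low-rank updates to reach time $n^\omega+n^{2.5-\alpha/2}+n^{2+1/6}$, where $\omega$ and $\alpha$ are the exponent and dual exponent of matrix multiplication. Lee et al. (2019) extended this to convex blocks of bounded dimension. Wei and Ye (2023) solved SOCPs in matrix multiplication time with respect to the *total dimension* of the cones. Very recently, the preprint arXiv:2612.24403 reached $n^{\omega+o(1)}$ for linear programs, for every value of $\omega$.

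These bounds leave large cones expensive. With $m$ kernels on $n$ points, the total dimension is about $mn$, so the cost is $(mn)^\omega$ for an input of size $mn^2$. Moreover, a change in a single cone alters the Newton matrix by a term of full rank.

In this paper we give a method that never updates the Newton matrix. It factorizes the matrix once, halves a bound on the optimality gap using single-block updates, and repeats. Its analysis uses only general properties of self-concordant barriers, and the dimension of a block plays no role in it. For kernelized SOCPs the cost is $\tilde O(mn^2+n^\omega)$ per bit.

The closest earlier work is arXiv:2612.24403, which uses a matrix inverse to set up a nonlinear fixed-point equation and solves it by coordinate mirror descent. Our method shares that plan. Related coordinate methods for matrix games are due to Carmon et al. (2020). We also borrow the residual of Douglas-Rachford splitting (Lions and Mercier, 1979), the hyperbolic cosine potential (Cohen et al., 2019), and the detection of changes by dyadic time windows and sketches (van den Brand et al., 2020, Dong et al., 2021). We add a deterministic schedule that updates each block at a rate proportional to its current magnitude, an averaging argument valid for every barrier, and an implementation that needs no matrix of the order of the total dimension.

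Section 2 defines the problem, and Section 3 develops the optimality conditions. Section 4 presents the algorithm and its convergence theorem. Section 5 gives running times and returns to kernel learning. Proofs are in the appendices.

## 2 Block-separable convex programs

In this section we (1) state the general problem, (2) describe the blocks for which we count arithmetic operations, and (3) explain how a block may be given by a kernel matrix.

### 2.1 The problem

Let $\mathcal K_1,\dots,\mathcal K_J$ be closed convex sets, with product $\mathcal K$. Each $\mathcal K_j$ has a $\nu$-self-concordant barrier $\phi_j$ with positive definite Hessian, where $\nu\ge1$. We consider

$$
(P)\qquad \min\ c^\top x\quad\text{w.r.t. } x\in\mathbb R^n\quad\text{s.t. } s_j(x):=B_jx+b_j\in\mathcal K_j,\ \ j=1,\dots,J,
$$

with $\|c\|=1$. Let $X$ be the feasible set, $x^*$ a minimizer, and $s(x)=(s_j(x))_j$. A point $x$ is *strictly feasible* if $s(x)$ is interior to $\mathcal K$. We are given a strictly feasible $x_0$ and radii $r\le R$ such that $X$ contains the ball of radius $r$ around $x_0$ and lies in the ball of radius $R$.

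An *$\varepsilon$-solution* is a point $\hat x\in X$ and an affine function $\lambda$, nonnegative on $\mathcal K$, such that

$$
(OPT)\qquad c^\top(\hat x-x^*)\le\varepsilon R,\qquad \lambda(s(x))\le c^\top(x-x^*)+\varepsilon R\ \text{ whenever }\|x-x_0\|\le R .
$$

The coefficients of $\lambda$ are approximate Lagrange multipliers. In kernel learning they give the kernel weights.

### 2.2 Radial blocks

We call a block *radial* if it has the following two properties.

- Its points are pairs $(t,v)\in\mathbb R^d\times\mathbb R^k$, with $d=O(1)$ and any $k\ge0$, and its barrier depends on $v$ only through $\|v\|$.
- When $v$ is restricted to a subspace of dimension at most two, $O(1)$ operations give the value, gradient and Hessian of the barrier at an interior point, or a separating hyperplane at any other point.

The second-order cone, with barrier $-\log(t^2-\|v\|^2)$, is radial. So is the paraboloid $\{t\ge\|v\|^2/2\}$, with barrier $-\log(t-\|v\|^2/2)$. The case $k=0$ covers half-lines, exponential cones, three-dimensional power cones and semidefinite cones of bounded order.

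We count exact real operations, including square roots, logarithms and exponentials. We fix any $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

### 2.3 Kernelization

A radial block is *explicit* if $B_j$ and $b_j$ are given. It is in *kernel form* if the rows defining $t$ are given, while the rows defining $v=B^vx+b^v$ are known only through the Gram matrix $[B^v\ b^v]^\top[B^v\ b^v]$. The constraint $(\alpha^\top K\alpha)^{1/2}\le\mu$, for a kernel matrix $K$, is of this form.

## 3 Optimality conditions

### 3.1 Barriers and averages

Let $\phi$ be one of the barriers, and write $\|a\|_u^2=a^\top\nabla^2\phi(u)a$. For interior points $u,u'$ and any point $z$ of its set, we use the following facts (Nesterov, 2004, Sections 4.1 and 4.2).

- **(B1)** If $\|a\|_u\le1$, then $u+a$ is in the set. If $\|a\|_u\le\frac12$, then $u+a$ is interior and $\nabla^2\phi(u+a)\preceq4\nabla^2\phi(u)$.
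- **(B2)** $(\nabla\phi(u')-\nabla\phi(u))^\top(u'-u)\ge\rho^2/(1+\rho)$, where $\rho=\|u'-u\|_u$.
- **(B3)** $\sigma(u,z):=\nu+\nabla\phi(u)^\top(u-z)\ge0$.

The function $\sigma$ is affine in $z$. It nevertheless controls the local distance to $z$, even after averaging (see Appendix A).

**Lemma 1** *We have $\|z-u\|_u\le3\nu+2\sigma(u,z)$. Moreover, let $\bar u$ be the average of finitely many interior points $u$, and let $\bar\sigma$ be the average of their values $\sigma(u,z)$. If $u^+=\beta\bar u+(1-\beta)z'$, with $\beta\in[\frac12,1]$ and $z'$ in the set, then*

$$\|z-u^+\|_{u^+}\le20\nu^2+8\nu\bar\sigma .$$

We give block $j$ a weight $w_j\ge1$, which will represent the cost of updating it, and put $W=\sum_jw_j$. For strictly feasible $x$ and $z\in\mathcal K$, define

$$D(x,z)=\sum_jw_j\|z_j-s_j(x)\|_{s_j(x)} .$$

### 3.2 Residual formulation

Fix a strictly feasible $\bar x$ and a vector $q\in\mathbb R^n$. Change coordinates affinely in each block so that $s_j(\bar x)=0$ and the Hessian of the barrier there is the identity. Call the transformed barrier $f_j$, and write $s(x)=G(x-\bar x)$, where $G$ has blocks $G_j$. By (B1), each set now contains the unit ball.

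Single blocks carry the Euclidean norm. On the product space we use $\langle a,a'\rangle=\sum_jw_ja_j^\top a'_j$ and its norm. The adjoint of $G$ is $G^*a=\sum_jw_jG_j^\top a_j$. The Newton matrix $M=G^*G$ is invertible because $X$ is bounded.

Given interior points $u_j$, chosen independently of each other, define

$$p_j=\nabla f_j(u_j),\qquad \xi=M^{-1}\big(G^*(u-p)-q\big),\qquad g=u-G\xi. \tag{1}$$

Then

$$u-g=G\xi,\qquad G^*(p-g)=-q. \tag{2}$$

Thus the single vector $g$ measures both primal and dual infeasibility. If $g=0$, then $\bar x+\xi$ minimizes $q^\top x+\sum_jw_j\phi_j(s_j(x))$. Equation (2) gives $\langle p-g,u-g\rangle=-q^\top\xi$, that is,

$$\langle g,u+p\rangle=\|g\|^2+\langle p,u\rangle+q^\top\xi. \tag{3}$$

The term $\|g\|^2$ in (3) will pay for leaving most blocks unchanged most of the time.

## 4 The sequential block algorithm

### 4.1 One phase

A phase makes the time average of $g$ small in every block. It accumulates $-g$ in a vector $\theta$ and steers $u_j+p_j$ towards $\nabla\psi(\theta_j)$, where $\psi(a)=\cosh\|a\|$. Its parameters are

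$$\Gamma=80\nu^2,\qquad\Theta=2\log(96\nu\Gamma W),\qquad T=16\nu\Theta,\qquad E=3\Gamma WT .$$

Time runs over $[0,T]$ in steps of length $h=T/2^L$, where $L$ is the least integer with $h\le1/(12E)$. The vectors $u,p,\xi,g$ are constant during each step, so all integrals below are finite sums. A *window* is an interval $[i2^lh,(i+1)2^lh]\subseteq[0,T]$, with $i$ and $l$ nonnegative integers.

To *update* block $j$ at time $t$, set $t_j=t$ and $\hat\theta_j=\theta_j(t)$, and find $u_j$ with

$$\|u_j+\nabla f_j(u_j)-\nabla\psi(\hat\theta_j)\|\le1. \tag{4}$$

This is an approximate proximal step for $f_j$, the operation that underlies Moreau-Yosida regularization. Figure 1 gives the whole phase.

> **Input:** a strictly feasible $\bar x$ and a vector $q$.
>
> 1. Factorize $M$. Set $\theta(0)=0$ and update every block.
> 2. For $t=h,2h,\dots,T$, set $\theta(t)=\theta(t-h)-hg$, with $g$ given by (1). If $t<T$, update every block $j$ for which
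>    - (a) $t+h-t_j>1/(6\psi(\hat\theta_j))$, or
>    - (b) $\|\theta_j(t)-\theta_j(t')\|>1/(4L)$ for some window $[t',t]$ with $t'\ge t_j$.
>
> **Output:** $x^+=\bar x+\frac1{T+\Theta}\int_0^T\xi$.

Figure 1: One phase. Rule (a) updates large blocks often. Rule (b) catches sudden changes.

### 4.2 Theoretical bounds

Let $\Phi(t)=\sum_jw_j\psi(\theta_j(t))$ and $\gamma=\max_{x\in X}q^\top(\bar x-x)$. The next two results bound the work and the progress of a phase (see Appendix B).

**Proposition 2** *Assume $\gamma\le\Gamma W$. At every grid time $t$,*

$$\Phi(t)+\frac12\int_0^t\|g\|^2+\int_0^t\big(\langle p,u\rangle+q^\top\xi\big)\le W(1+t), \tag{5}$$

$$\Phi(t)+\frac12\int_0^t\|g\|^2\le E,\qquad\max_j\|\theta_j(t)\|\le\Theta. \tag{6}$$

*If an update of block $j$ has weight $w_j$, then the updates have total weight $O(L^2ET)$.*

**Proposition 3** *Assume $\gamma\le\Gamma W$. Then $x^+$ is strictly feasible, and the phase yields an affine function $\Lambda$ such that*

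$$\Lambda(z)\ge2D(x^+,z)-D(\bar x,z)\quad\text{for all }z\in\mathcal K, \tag{7}$$

$$\Lambda(s(x))\le72\nu^2W+\gamma+16\nu\,q^\top(x-x^+)\quad\text{for all }x\in\mathbb R^n. \tag{8}$$

### 4.3 A minimization algorithm

Let $\tau_k=2^kWr/(2R^2)$. For $k=0,1,\dots$, run one phase with $\bar x=x_k$ and $q=\tau_kc$, and call its output $x_{k+1}$. The weight of the objective thus doubles after every factorization. The following theorem is proved in Appendix C.

**Theorem 4** *Under the assumptions of Section 2.1, let $0<\varepsilon\le1$. For any weights $w_j\ge1$, the algorithm yields an $\varepsilon$-solution of $(P)$ after*

$$\kappa=\Big\lceil\log_2\frac{160\nu^2R}{r\varepsilon}\Big\rceil$$

*phases. Each phase uses one factorization of an $n\times n$ matrix, and block updates of total weight $O(\nu^4W\log^4(2\nu W))$.*

With unit weights and bounded $\nu$, the average block is updated $O(\log^4(2J))$ times per phase. This bound depends neither on the dimensions of the blocks nor on the matrices $B_j$.

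## 5 Running times

### 5.1 Conic programs

Theorem 4 counts updates. The next theorem counts all operations, including the search for blocks that satisfy rule (b) (see Appendix D). The notation $\tilde O$ hides powers of the logarithms of the dimensions, of $\kappa$ and of $1/\delta$.

**Theorem 5** *Assume in addition that $\nu=O(1)$ and that all blocks are radial. Suppose $m$ blocks are in kernel form, and the others are explicit with total dimension $N$. With probability at least $1-\delta$, an $\varepsilon$-solution is computed in*

$$\tilde O\Big(\big(mn^2+(N+n)n^{\omega-1}\big)\log\frac{2R}{r\varepsilon}\Big)$$

*operations. If $N=O(n)$, the algorithm is deterministic and takes $\tilde O\big((mn^2+n^\omega)\log\frac{2R}{r\varepsilon}\big)$ operations.*

For an SOCP in the usual explicit form, the cost per bit matches the standard cost $O(Nn^{\omega-1})$ of one Newton step, up to logarithmic factors. Figure 2 compares the bounds. For very tall linear programs, the bound $\tilde O(Nn+n^3)$ of van den Brand et al. (2020) remains better than ours.

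| Constraints | Path following | Low-rank updates | Theorem 5 |
|---|---|---|---|
| $m$ kernel cones and $O(n)$ linear constraints | $\sqrt{m+n}\,(mn^2+n^\omega)$ | $(mn)^\omega$ | $mn^2+n^\omega$ |
| $J$ explicit second-order cones | $\sqrt J\,Nn^{\omega-1}$ | $N^\omega$ | $Nn^{\omega-1}$ |
| $O(n)$ blocks of bounded dimension | $n^{\omega+1/2}$ | $n^\omega+n^{2.5-\alpha/2}+n^{2+1/6}$ | $n^\omega$ |

Figure 2: Operations per bit, without subpolynomial factors. The low-rank column gives the leading term of Wei and Ye (2023) in the first two rows, and the bound of Lee et al. (2019) in the third.

The term $mn^2$ is unavoidable. Consider maximizing $\sum_ix_i$ subject to $x^\top A_jx\le1$ for $j=1,\dots,m$. If every $A_j$ is the identity, the value is $\sqrt n$. Setting one symmetric pair of off-diagonal entries of one $A_j$ to $\frac12$ lowers the value to at most $\sqrt{n-2/3}$. Distinguishing these cases requires reading a constant fraction of the entries. The second bound of Theorem 5 is therefore optimal up to logarithmic factors when $m\ge n^{\omega-2}$ and $\varepsilon$ is a sufficiently small inverse polynomial.

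### 5.2 Kernel learning

Let $K_1,\dots,K_m$ be positive semidefinite $n\times n$ matrices, let $d_j>0$ and $C>0$, and let $y\in\{-1,1\}^n$ contain both labels. Define

$$Q_j=\frac{\operatorname{diag}(y)K_j\operatorname{diag}(y)}{d_j^2},\qquad F_j(\alpha)=\tfrac12\alpha^\top Q_j\alpha-\sum_i\alpha_i,\qquad\mathcal A=\{0\le\alpha\le C,\ y^\top\alpha=0\}.$$

The max-function form of the SKM is $F^*=\min_{\alpha\in\mathcal A}\max_jF_j(\alpha)$. Put $Z=1+n^2C^2\max_{j,i,i'}|(Q_j)_{ii'}|$. Appendix E proves the following.

**Corollary 6** *Let $0<\varepsilon\le1$. In $\tilde O\big((mn^2+n^\omega)\log(nZ(C+1/C)/\varepsilon)\big)$ operations, one can deterministically compute $\hat\alpha\in\mathcal A$ and kernel weights $\eta\ge0$ with $\sum_jd_j^2\eta_j=1$ and*

$$\max_jF_j(\hat\alpha)-\varepsilon\ \le\ F^*\ \le\ \min_{\alpha\in\mathcal A}\sum_jd_j^2\eta_jF_j(\alpha)+\varepsilon .$$

The last minimum is the dual of the support vector machine with kernel $\sum_j\eta_jK_j$, so this kernel is $\varepsilon$-optimal.

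Theorem 5 also applies when each cone has its own radius and the objective is not quadratic. For convex losses $\ell_i$ and even convex penalties $\rho_j$ on the block norms, the dual learning problem is

$$\min_{\alpha,\mu}\ \sum_i\ell_i^*(-\alpha_i)+\sum_j\rho_j^*(\mu_j)\quad\text{s.t. }(\alpha^\top K_j\alpha)^{1/2}\le\mu_j,\ \ j=1,\dots,m .$$

Suppose the epigraph of each conjugate is described by $O(1)$ radial blocks of bounded dimension. This holds for the hinge, square and logistic losses, and for power and elastic-net penalties. If $m=O(n)$, and bounds on the variables and a starting point are supplied as in Section 2.1, this dual is again solved in $\tilde O(mn^2+n^\omega)$ operations per bit.

## 6 Conclusion

For sums of self-concordant barriers with bounded parameter, one factorization per bit is enough, and the remaining work is a nearly linear number of single-block updates. Kernelized second-order cone programs can therefore be solved at essentially the cost of reading the kernels and inverting one matrix per bit.

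The results are asymptotic operation counts. We have not analyzed bit complexity or run experiments, and the constants are large. For large cones given explicitly, our bound is the cost of forming the Newton matrix. We do not know whether it can be lowered to the input size plus $n^\omega$.

## Appendix A. Proof of Lemma 1

Write $\rho=\|z-u\|_u$ and $\sigma=\sigma(u,z)$. The first claim is trivial if $\rho\le1$. Otherwise $u'=u+(z-u)/\rho$ is interior, and (B2) gives

$$\nabla\phi(u')^\top(u'-u)\ge\frac12+\frac{\nu-\sigma}{\rho}\ge\frac12-\frac\sigma\rho .$$

Since $z-u'=(\rho-1)(u'-u)$, (B3) at $u'$ gives $(\rho-1)(\frac12-\frac\sigma\rho)\le\nu$. Hence $\rho\le1+2\nu+2\sigma\le3\nu+2\sigma$.

For the second claim, call a pair $(u,\pi)$ with $\pi\in[0,1]$ *admissible* if $u=\pi z+(1-\pi)z''$ for some $z''$ in the set. The admissible pairs form a convex set, which contains $(z',0)$.

For interior $u$, the pair $(u,1/(1+\rho))$ is admissible. Indeed, if $\rho>0$, (B1) allows $z''=u-(z-u)/\rho$, and if $\rho=0$ then $u=z$. We also have $1+\rho\le4\nu+2\sigma$. By convexity and Jensen's inequality, $(u^+,\pi)$ is admissible for some $\pi\ge1/(8\nu+4\bar\sigma)$.

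For this pair, $\pi(u^+-z)=(1-\pi)(z''-u^+)$. So (B3) gives

$$\sigma(u^+,z)\le\nu+\nu(1-\pi)/\pi=\nu/\pi\le8\nu^2+4\nu\bar\sigma .$$

Applying the first claim at $u^+$ completes the proof. ∎

## Appendix B. Analysis of one phase

**Proof of Proposition 2.** We prove (5) and (6) by induction on the grid time. They hold at time zero, where $\Phi=W$. Assume they hold up to time $t<T$, and consider the state after the updates at time $t$.

*Stored values are close.* The interval $[t_j,t]$ is a union of at most $2L$ consecutive windows. Rule (b) did not apply to any of them, so $\|\theta_j(t)-\hat\theta_j\|\le\frac12$. Since $\psi(a+a')\le\psi(a)\exp\|a'\|$,

$$\sum_jw_j\psi(\hat\theta_j)\le2\Phi(t)\le2E. \tag{9}$$

Also $\psi(\hat\theta_j)\le\Phi(t_j)\le E$, so $h\le1/(12\psi(\hat\theta_j))$. Together with rule (a), this gives

$$t+h-t_j\le1/(6\psi(\hat\theta_j))\quad\text{for every }j. \tag{10}$$

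*The next step is short.* By (4), $\|u_j+p_j\|\le2\psi(\hat\theta_j)$. Since $w_j\ge1$, (9) gives $\|u+p\|\le4E$. By (B3) with $z=0$, we have $\langle p,u\rangle\ge-\nu W$. Hence

$$\|u\|^2+\|p\|^2\le16E^2+2\nu W\le25E^2 .$$

Let $\Pi=GM^{-1}G^*$, an orthogonal projection. Then $g=(I-\Pi)u+\Pi p+GM^{-1}q$. Every $\zeta$ with $\|G\zeta\|\le1$ has $\bar x+\zeta\in X$, so $\|GM^{-1}q\|\le\gamma\le E$. Therefore $\|g\|\le6E$ and $h\|g_j\|\le\frac12$. It follows that

$$\|\theta_j(t+h)-\hat\theta_j\|\le1,\qquad\|\theta_j(t+h)\|\le\Theta+1. \tag{11}$$

*The energy inequality.* Cut $[0,t+h]$ at the update times of block $j$. On one piece $I$, let $\hat\theta_j$ be the stored value and let $\Delta=-\int_Ig_j$. By (10) and (11) for the last step of $I$, we have $|I|\le1/(6\psi(\hat\theta_j))$ and $\|\Delta\|\le1$.

We have $\nabla^2\psi(a)\preceq\psi(a)I$, and $\psi\le3\psi(\hat\theta_j)$ within distance one of $\hat\theta_j$. Taylor's formula, (4), and the inequality $\|\Delta\|^2\le|I|\int_I\|g_j\|^2$ give

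$$
\begin{aligned}
\psi(\hat\theta_j+\Delta)-\psi(\hat\theta_j)&\le\nabla\psi(\hat\theta_j)^\top\Delta+\tfrac32\psi(\hat\theta_j)\|\Delta\|^2\\
&\le\int_I\Big(-g_j^\top(u_j+p_j)+\|g_j\|+\tfrac14\|g_j\|^2\Big)\\
&\le\int_I\Big(-g_j^\top(u_j+p_j)+1+\tfrac12\|g_j\|^2\Big).
\end{aligned}
$$

Sum over the pieces, then over the blocks with weights $w_j$, and substitute (3). This proves (5) at time $t_1=t+h$.

*Closing the induction.* By (2),

$$G\int_0^{t_1}\xi=\int_0^{t_1}u+\theta(t_1). \tag{12}$$

By (11), $\theta(t_1)/(\Theta+1)\in\mathcal K$. Convexity then shows that $\bar x+(t_1+\Theta+1)^{-1}\int_0^{t_1}\xi$ belongs to $X$. Hence

$$\int_0^{t_1}q^\top\xi\ge-(t_1+\Theta+1)\gamma\ge-2T\Gamma W .$$

Using $\langle p,u\rangle\ge-\nu W$ in (5), we obtain

$$\Phi(t_1)+\frac12\int_0^{t_1}\|g\|^2\le W(1+T+\nu T)+2\Gamma WT\le E .$$

Finally, $\|\theta_j(t_1)\|\le\log(2E)=\log(96\nu\Gamma W)+\log\Theta\le\Theta$. This proves (6).

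*Counting updates.* The initial updates have weight $W$. An update under rule (a) ends a piece of length at least $1/(12\psi(\hat\theta_j))$. By (9), these updates have total weight at most $12\int_0^T\sum_jw_j\psi(\hat\theta_j)\le24ET$.

Let $\theta(I)$ denote the increment of $\theta$ over a window $I$. Windows of one length tile $[0,T]$, and the distinct lengths sum to at most $2T$. By (6),

$$\sum_I\|\theta(I)\|^2\le\sum_I|I|\int_I\|g\|^2\le4TE. \tag{13}$$

An update of block $j$ under rule (b) accounts for at least $w_j/(16L^2)$ of the left side. These updates therefore have total weight at most $64L^2ET$. ∎

**Proof of Proposition 3.** Let $\bar u=\frac1T\int_0^Tu$ and $\beta=T/(T+\Theta)$. By (12),

$$s(x^+)=\beta\bar u+(1-\beta)\,\theta(T)/\Theta .$$

By (6), $\theta(T)/\Theta\in\mathcal K$. Thus $x^+$ is strictly feasible, and Lemma 1 applies in every block. Define the affine functions

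$$\ell(z)=\nu W+\frac1T\int_0^T\langle p,u-z\rangle-\frac1T\langle\theta(T),z\rangle,\qquad\Lambda=16\nu\ell+40\nu^2W .$$

Let $z\in\mathcal K$. The first two terms of $\ell(z)$ are the time average of $\sum_jw_j\sigma_j(u_j,z_j)$. By Lemma 1, their sum is at least $(D(x^+,z)-20\nu^2W)/(8\nu)$. By (6), $\langle\theta(T),z\rangle/T\le D(\bar x,z)/(16\nu)$. This proves (7).

Now let $z=G(x-\bar x)$. Since $\theta(T)=-\int_0^Tg$, (2) gives

$$\ell(z)=\nu W+\frac1T\int_0^T\langle p,u\rangle+q^\top(x-\bar x).$$

Since $\Phi(T)\ge W$, (5) gives $\int_0^T\langle p,u\rangle\le WT-(T+\Theta)\,q^\top(x^+-\bar x)$. Therefore

$$\ell(z)\le2\nu W+q^\top(x-x^+)+\frac{q^\top(\bar x-x^+)}{16\nu}.$$

The last numerator is at most $\gamma$, which proves (8). ∎

## Appendix C. Proof of Theorem 4

*The starting point.* Define the affine function

$$\Lambda_{-1}(z)=\sum_jw_j\big(3\nu+2\sigma_j(s_j(x_0),z_j)\big).$$

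By Lemma 1, $\Lambda_{-1}(z)\ge D(x_0,z)$ on $\mathcal K$. Let $a=\sum_jw_jB_j^\top\nabla\phi_j(s_j(x_0))$. By (B3), $a^\top(x-x_0)\le\nu W$ on $X$, so $\|a\|\le\nu W/r$. Hence, for $\|x-x_0\|\le R$,

$$\Lambda_{-1}(s(x))=5\nu W+2a^\top(x_0-x)\le7\nu WR/r. \tag{14}$$

*The primal solution.* Put $\gamma_k=\tau_kc^\top(x_k-x^*)$ and $V_k=D(x_k,s(x^*))+\gamma_k$. Then $V_0\le8\nu WR/r$. We show by induction that $\gamma_k\le\Gamma W$, so that both propositions apply to every phase.

If they apply to phase $i$, then (7) and (8) at $x^*$ give

$$2D(x_{i+1},s(x^*))+8\nu\gamma_{i+1}\le72\nu^2W+V_i .$$

Thus $V_{i+1}\le36\nu^2W+V_i/2$. If this holds for all $i<k$, then $V_k\le72\nu^2W+2^{-k}V_0$. There are two cases.

- If $2^k\ge R/r$, then $\gamma_k\le V_k\le80\nu^2W=\Gamma W$.
- If $2^k<R/r$, then $\gamma_k\le2R\tau_k\le W$.

This completes the induction. By the choice of $\kappa$, the point $\hat x=x_\kappa$ satisfies $c^\top(\hat x-x^*)\le\Gamma W/\tau_\kappa\le\varepsilon R$.

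*The multipliers.* Let $\Lambda_k$ be the function from phase $k$, written in the original coordinates. Set

$$S=16\nu\sum_{k=0}^{\kappa-1}2^k\tau_k\ge4\nu2^\kappa\tau_\kappa,\qquad\lambda=\frac1S\Big(\Lambda_{-1}+\sum_{k=0}^{\kappa-1}2^k\Lambda_k\Big).$$

The bounds (7) telescope, so $\lambda\ge0$ on $\mathcal K$. Since $c^\top x_{k+1}\ge c^\top x^*$, (8) gives

$$\Lambda_k(s(x))\le152\nu^2W+16\nu\tau_kc^\top(x-x^*).$$

Combine this with (14) and $2^\kappa\ge R/r$. For $\|x-x_0\|\le R$, we get

$$\lambda(s(x))-c^\top(x-x^*)\le159\nu^2W2^\kappa/S\le\Gamma W/\tau_\kappa\le\varepsilon R .$$

This proves $(OPT)$. The bound on the updates follows from Proposition 2, since $L^2ET=O(\nu^4W\log^4(2\nu W))$. ∎

## Appendix D. Proof of Theorem 5

Give each explicit block a weight equal to its dimension, and each kernel block the weight $n$. Then $W=N+mn$. We implement one phase in $O((N+n)n^{\omega-1})+\tilde O(nW)$ operations.

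**Local coordinates.** Let $s_j(\bar x)=(\bar t,\bar v)$ in the original coordinates. The barrier is invariant under orthogonal maps that fix $\bar v$. Its Hessian at this point is therefore the direct sum of a matrix on $\mathbb R^d\times\operatorname{span}(\bar v)$ and a multiple of the identity on the complement. We choose the linear part of the change of coordinates to have the same form.

In a kernel block, every $v$-component that occurs lies in the column space of $[B^v\ b^v]$. We store it by its $n+1$ coefficients. For both kinds of block, inner products and products with $G_j$ or $G_j^\top$ then cost $O(nw_j)$. For a kernel block, $G_j^\top G_j$ is a multiple of $(B^v)^\top B^v$ plus a matrix of bounded rank, and it costs $O(n^2)$ to form.

**The factorization.** Forming $M$ costs $O(mn^2+(N+n)n^{\omega-1})$. Block recursion gives its Cholesky factor and the inverse of that factor in $O(n^\omega)$ operations (Bunch and Hopcroft, 1974). We use them to change variables in $\mathbb R^n$ so that $M=I$. The explicit blocks are transformed in advance, at cost $O((N+n)n^{\omega-1})$. For a kernel block we apply the change of variables at each use, at cost $O(n^2)$.

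**Time steps.** We maintain $\xi=G^*(u-p)-q$, at cost $O(nw_j)$ per update of block $j$. We store $\Xi(t)=\int_0^t\xi$ at all grid times. This costs $O(n)$ for each of the $2^L=\tilde O(W)$ steps. The vector $\theta$ is kept implicitly, since

$$\theta_j(t)=\hat\theta_j+G_j\big(\Xi(t)-\Xi(t_j)\big)-(t-t_j)u_j .$$

The integrals that define $\Lambda$ are accumulated at the updates and at time $T$. A priority queue implements rule (a).

**One update.** Let $a=\nabla\psi(\hat\theta_j)$, so $\|a\|\le E$, and let $a^v$ be its $v$-component. Condition (4) asks for a point at which $f_j(u)+\frac12\|u-a\|^2$ has gradient of norm at most one. By symmetry, the gradient at any point of $\mathbb R^d\times\operatorname{span}(\bar v,a^v)$ lies in that subspace. We may therefore work in bounded dimension.

Let $u^\circ$ be the exact minimizer. By (B3), $\|u^\circ\|^2+\|\nabla f_j(u^\circ)\|^2\le E^2+2\nu$. Apply the first claim of Lemma 1 at $u^\circ$, with $z$ ranging over the unit ball. It gives $\nabla^2f_j(u^\circ)\preceq E^{O(1)}I$.

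By (B1), the objective is then finite, with Hessian at most $E^{O(1)}I$, on a ball of radius $E^{-O(1)}$ around $u^\circ$. It is also strongly convex with modulus one. A sufficiently small error $E^{-O(1)}$ in its value thus implies (4). The ellipsoid method, started from a ball of radius $O(E)$, attains this in $O(\log E)$ steps. An update therefore costs $\tilde O(nw_j)$, and all updates together cost $\tilde O(nW)$.

**Rule (b).** At the end of a window $I=[t',t]$, and before the updates at time $t$, put

$$\Delta_j=G_j\big(\Xi(t)-\Xi(t')\big)-|I|u_j .$$

Call block $j$ *disturbed* if $t_j>t'$. For an undisturbed block, $\Delta_j=\theta_j(I)$. We must find the undisturbed blocks with $\|\Delta_j\|>1/(4L)$.

We keep two balanced binary trees, one over the kernel blocks and one over the explicit blocks. The *value* of a node is $\sum w_j\|\Delta_j\|^2$, summed over its leaves.

- A node of the kernel tree stores the sums of $w_jG_j^\top G_j$, $w_jG_j^\top u_j$ and $w_j\|u_j\|^2$, in the original variables of $\mathbb R^n$. Its value is computed exactly in $O(n^2)$ operations.
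- For the explicit tree, draw a normalized random sign matrix with $O(\log(2W\kappa/\delta))$ rows and with column blocks $S_j$. A node stores the sums of $\sqrt{w_j}S_jG_j$ and $\sqrt{w_j}S_ju_j$. This estimates its value in $\tilde O(n)$ operations.

Both trees are built in $\tilde O(nW)$ operations and maintained in $\tilde O(nw_j)$ operations per update.

A normalized sign matrix with $O(\log(1/\delta'))$ rows preserves the squared norm of a fixed vector within a factor of two, with probability at least $1-\delta'$ (Achlioptas, 2003). The trajectory defined by Figure 1 and the ellipsoid routine is deterministic, and it involves $W^{O(1)}$ pairs of a node and a window. So, with probability at least $1-\delta/\kappa$, all estimates along this trajectory are correct within a factor of two. We condition on this event.

Let $\underline w=n$ for the kernel tree and $\underline w=1$ for the explicit tree. Starting at the root, expand a node only if its estimate is at least $\underline w/(32L^2)$. At an undisturbed leaf with estimate at least $w_j/(32L^2)$, compute $\Delta_j$ and test it exactly. This returns precisely the blocks required by rule (b), so the computation follows the deterministic trajectory.

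At each depth, at most $64L^2\|\theta(I)\|^2/\underline w$ expanded nodes contain no disturbed block. The leaves tested exactly have total weight at most $64L^2\|\theta(I)\|^2$. Apart from the roots, the window therefore costs

$$\tilde O\Big(n\|\theta(I)\|^2+n\sum_{j\text{ disturbed}}w_j\Big).$$

Each update disturbs at most $L$ windows. By (13) and Proposition 2, the sum over all windows is $\tilde O(nW)$.

It remains to count the roots. The root of the explicit tree costs $\tilde O(n)$ for each of the $\tilde O(W)$ windows. For a kernel block, (6) gives $n\|\theta_j(I)\|^2\le2E|I|$. We may thus skip the kernel tree whenever $|I|\le n/(32L^2E)$. Only $\tilde O(W/n)$ windows are longer than this, and their roots cost $\tilde O(nW)$ in total.

Summing over the $\kappa$ phases proves the first bound.

**The case $N=O(n)$.** No sketch is needed here. Let $G_{\rm ex}$ consist of the explicit rows of $G$, and precompute $G_{\rm ex}G_{\rm ex}^\top$ in $O(n^\omega)$ operations. The vector $G_{\rm ex}\xi$ can then be maintained in $O(nw_j)$ operations per update of any block $j$. We compute the explicit part of $\theta$ and test rule (b) on it directly, in $O(nL)$ operations per step. The kernel tree is already deterministic. ∎

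## Appendix E. Proof of Corollary 6

We minimize $\zeta-\sum_i\alpha_i$ subject to $\alpha\in\mathcal A$, $\zeta\le2Z$, and $\zeta\ge\frac12\alpha^\top Q_j\alpha$ for all $j$. Eliminate $\alpha_n$ using $y^\top\alpha=0$, which costs $O(n^2)$ per kernel. This leaves $m$ paraboloids in kernel form and $2n+1$ half-lines.

Start from $\zeta=Z$ and $\alpha_i=C/(2n_i)$, where $n_i$ is the size of the class of point $i$. Since $\frac12\alpha^\top Q_j\alpha<Z/2$ on $\mathcal A$, we may take $r=\min\{C/(2n^2),1/2\}$ and $R=C\sqrt n+Z$. Apply Theorem 5, with the accuracy scaled so that the additive errors in $(OPT)$ equal $\varepsilon$ for the unnormalized objective. This gives $\hat\alpha$ and the first inequality.

Let $\mu_j$ be the coefficient in $\lambda$ of the $t$-coordinate of the $j$-th paraboloid. This coordinate is unbounded above and $\lambda\ge0$ on $\mathcal K$, so $\mu_j\ge0$. Set $d_j^2\eta_j=\mu_j/\sum_l\mu_l$, or $d_j^2\eta_j=1/m$ if all $\mu_j$ vanish.

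Take any $\alpha\in\mathcal A$, and put $\zeta_j=\frac12\alpha^\top Q_j\alpha$ and $\zeta=\sum_jd_j^2\eta_j\zeta_j$. The point $(\alpha,\zeta)$ lies within distance $R$ of the starting point. In $s(\alpha,\zeta)$, replace the $t$-coordinate of each paraboloid by $\zeta_j$. The result lies in $\mathcal K$, and the value of $\lambda$ changes by $\sum_j\mu_j(\zeta_j-\zeta)=0$. Hence $\lambda(s(\alpha,\zeta))\ge0$, and $(OPT)$ gives

$$\sum_jd_j^2\eta_jF_j(\alpha)=\zeta-\sum_i\alpha_i\ge F^*-\varepsilon. \qquad ∎$$
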